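\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\pieces}{\mathrm{pieces}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}

\title{Noisy gradient descent learns exponentially many affine pieces:\\ global convergence for a narrow network of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether gradient-based training can produce the networks with exponentially many affine pieces on which high-order approximation rates rest. We consider networks of width two and arbitrary depth $L$, with orthogonal weights and the MaxMin activation, trained with the square loss to approximate the Euclidean norm. For uniformly distributed directions we determine all critical points of the risk: at each of them the error \emph{equioscillates}. We then prove that gradient descent with small Gaussian noise, applied to all layers with one constant step size, reaches from \emph{every} initialisation a network with the maximal number $2^{L-1}$ of affine pieces and the optimal error of order $4^{-L}$. A random initial network has on average at most $(L+1)/2$ pieces. The number of steps is polynomial in the reciprocal of the error, and floating-point numbers with $O(L)$ bits suffice. For non-uniform data, an exponential rate is reached without added noise if layers are appended one at a time.
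\end{abstract}

\noindent\textbf{Keywords:} Deep neural networks, affine pieces, gradient descent, loss landscape, round-off errors.

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 68T07, 41A25, 60J60, 65G50.

\section{Introduction}

Deep ReLU networks approximate smooth functions at rates that shallow ones cannot attain. The proofs of these rates share one ingredient: a narrow network with $L$ layers and about $2^L$ affine pieces that approximates a curved function with an error of about $4^{-L}$ \cite{Yar,Tel}.

It is much less clear whether training can produce such a network. At a random initialisation, the expected number of pieces along a line is only linear in the number of neurons \cite{HR}. Karner, Kazeev and Petersen \cite{KKP} bound the number of pieces after a perturbed gradient step, under two assumptions on the trajectory. They argue from this bound that networks with exponentially many pieces are out of reach of gradient descent in floating-point arithmetic. In their experiments the count stays far below even their bound, and they suspect further obstructions. The obvious candidate is the loss landscape: a narrow deep network is underparametrised, and each layer has to cut exactly where the previous layers require.

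In this work, we analyse this landscape completely for one standard architecture and one target, at every depth. We find that \emph{a small amount of noise drives gradient descent to the network of the approximation-theoretic construction}, wherever it starts. We first describe the architecture and the construction.

\subsection{Networks with orthogonal weights}

Let $Q(t)$ be the rotation of $\R^2$ by the angle $-t$, and let $\sigma(x_1,x_2)=(x_1,|x_2|)$. For $\theta\in\T^L=(\R/2\pi\Z)^L$ we put
\begin{equation}\label{eq:net}
\Phi_\theta(x)=e_1^T\,Q(\theta_L)\,\sigma\,Q(\theta_{L-1})\cdots\sigma\,Q(\theta_1)\,x,\qquad x\in\Omega=[0,1]^2 .
\end{equation}
Up to a fixed rotation, $\sigma$ sorts its two arguments. Thus \eqref{eq:net} is the bias-free, width-two case of the MaxMin networks with orthogonal weights of \cite{ALG}. It is also a ReLU network with $L$ layers and four neurons per hidden layer. All its preactivations are $1$-Lipschitz, which is one of the two assumptions of \cite{KKP}.

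\subsection{Exponential accuracy by repeated folding}

The target is the Euclidean norm $|x|$. With $\theta_j=\pi2^{-j-1}$, every activation folds the current sector in half. The resulting network has $2^{L-1}$ affine pieces and relative error at most $1-\cos(\pi2^{-L-1})$. This is the polyhedral approximation of Ben-Tal and Nemirovski \cite{BN}. It is the counterpart for the circle of Yarotsky's approximation of the parabola, and it can serve the same purpose (Remark~\ref{rem:square}).

\subsection{Contribution}

Our main result is the following.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Train all layers of \eqref{eq:net} on uniformly distributed directions by gradient descent with a small constant step size and small Gaussian noise, in floating-point arithmetic with $O(L)$ bits. From every initialisation, after $2^{O(L)}$ steps, the network has with high probability exactly $2^{L-1}$ affine pieces and relative error at most $5\cdot4^{-L}$.
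\end{theorem}

The proof starts from the following observation. Think of the arc of input directions as a ruler that is folded $L-1$ times. One can insert a little length at all creases made by one layer, and then shrink the ruler back to its original length. This is a motion in parameter space. Its first-order effect on the risk is proportional to the loss at those creases minus a number that does not depend on the layer. At a critical point all creases therefore carry the same loss, which forces the network to describe a \emph{regular} polygon (Theorem~\ref{thm:crit}).

The critical points include non-global local minima, and the risk is in general not twice differentiable at them. We show that each non-optimal critical level can nevertheless be left along paths on which the risk barely rises. This gives a Poincar\'e-type inequality whose constant is a power of the inverse temperature, with an exponent independent of $L$ (Proposition~\ref{prop:poincare}).

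Theorem~\ref{thm:growth} complements this. For any positive Lipschitz density of directions, and under relative perturbations of the updates as in \cite{KKP}, gradient descent attains an exponential rate when identity layers are appended one at a time.

These results do not contradict the estimates of \cite{KKP}, which weaken as the precision and the number of iterations grow. They show that the informal conclusion drawn there does not hold in general: a number of bits logarithmic, and a number of steps polynomial, in the reciprocal of the error can be enough. We treat only one architecture and one target, and our exponents are far too large to be a practical prescription.

\subsection{Related work}

Milkert, Hyde and Laine \cite{MHL} enforce exponentially many pieces by a reparametrisation, so that they are present from the start. Fokina and Oseledets \cite{FO} observe exponential convergence of a greedy procedure. In both works the evidence on training is numerical. The optimisation-based depth separations of \cite{SL,NDL} compare depths two and three, and \cite{MYSS} shows that some highly oscillatory targets cannot be learned efficiently. We know of no earlier proof that a gradient method passes from a generic initialisation to an approximation rate that is exponential in the depth.

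Complete classifications of critical points are available for certain shallow networks \cite{CJR,LLWW}. Results that exclude spurious valleys in nonlinear networks typically require many neurons \cite{VBB,NMH}.

For noisy gradient descent, the general guarantees of \cite{RRT} involve a spectral gap that can be exponentially small in the inverse temperature; see \cite{TGHSS} for a recent study of Langevin training of deep networks. Polynomial bounds are known for smooth functions with strict saddles \cite{LE}, a class that does not contain our risk. We borrow the path method from \cite{HKS}, the integration by parts away from critical points from the Lyapunov method \cite{BBCG}, and the discretisation by Girsanov's theorem from \cite{Dal,RRT}. Re-measuring an interval to conjugate a piecewise monotone map, as in Lemma~\ref{lem:ops}, is a classical device of one-dimensional dynamics \cite{MT}.

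\section{Framework}

In this section, we pass to polar coordinates, define the risk, and fix the training model. Throughout, $K$ denotes a number of the form $2^{cL}$, where $c$ is an absolute constant that may change from one occurrence to the next. In statements about a density $p$, it may also depend on $p$. The notation $O(\cdot)$ hides constants of the same kind as $c$.

Put $\omega=\pi/2$ and $\langle u\rangle=\operatorname{dist}(u,2\pi\Z)$. The polar angles of the preactivations of the input $x(s)=(\cos s,\sin s)$, $s\in[0,\omega]$, are
\[
u_1(s)=s-\theta_1,\qquad u_{j+1}(s)=\langle u_j(s)\rangle-\theta_{j+1},
\]
and $\Phi_\theta(rx(s))=r\cos u_L(s)$. Each $u_j$ is continuous and piecewise affine with slopes $\pm1$.

\begin{definition}
A \emph{lap} of such a function is a maximal interval on which it is affine. A \emph{tip} is an endpoint of a lap. The function is a \emph{sawtooth} if all its laps have the same length. We write $\pieces(\Phi_\theta)$ for the number of distinct affine functions with which $\Phi_\theta$ agrees on some nonempty open subset of $\Omega$.
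\end{definition}

\begin{definition}
Let $\ell(v)=(1-\cos v)^2$. For a positive Lipschitz probability density $p$ on $[0,\omega]$, the \emph{risk} is
\[
\cR_p(\theta)=\int_0^\omega\big(|x(s)|-\Phi_\theta(x(s))\big)^2p(s)\,ds=\int_0^\omega\ell(u_L(s))\,p(s)\,ds .
\]
For the uniform density we write $\cR$.
\end{definition}

By homogeneity, the mean square error for data that are uniform on a quarter disc is a multiple of $\cR$. For data that are uniform on $\Omega$, it is a multiple of some $\cR_p$. We set
\[
h_N=\frac{\omega}{2N},\qquad r_N=\frac1{h_N}\int_0^{h_N}\ell(v)\,dv,\qquad N_*=2^{L-1},\qquad r_*=r_{N_*}.
\]
Since $\ell'(v)\asymp v^3$ on $[0,\pi/2]$, we have $r_N\asymp N^{-4}$, and $r_N-r_{N+1}\ge1/K$ for $N<N_*$. The following facts are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\cR_p$ is continuously differentiable, $|\nabla\cR_p|\le3\sqrt L$, and $\nabla\cR_p$ is $K$-Lipschitz.
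\item[(b)] The function $u_L$ has at most $N_*$ laps, so $\pieces(\Phi_\theta)\le N_*$. If $\pieces(\Phi_\theta)\le N$, then
\[
\cR(\theta)\ge r_N+\frac1\omega\int_0^\omega\big(\ell(u_L)-\ell(h_N)\big)_+\,ds .
\]
Moreover, $\min\cR=r_*$.
\item[(c)] If $\theta$ is uniformly distributed on $\T^L$, then $\mathbb E\,\pieces(\Phi_\theta)\le(L+1)/2$.
\end{enumerate}
\end{lemma}

\begin{definition}[Noisy gradient descent]\label{def:gd}
A \emph{training sequence} with step size $\lambda>0$, inverse temperature $\beta>0$ and numerical errors $e_n\in\R^L$ is given by
\[
\theta^{(n+1)}=\theta^{(n)}-\lambda\nabla\cR(\theta^{(n)})+\sqrt{2\lambda/\beta}\,\xi_n+e_n .
\]
Here $\xi_n$ is standard Gaussian and independent of $\theta^{(0)},\xi_0,e_0,\dots,\xi_{n-1},e_{n-1}$. The errors are otherwise arbitrary.
\end{definition}

\begin{remark}\label{rem:float}
The errors $e_n$ account for finite data sets and for round-off. The integrand of $\nabla\cR$ has total variation at most $K$, so using $M$ equispaced directions changes the gradient by at most $K/M$.

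Now let $\epsilon\le 1/(KM)$ be the machine epsilon. All layers are $1$-Lipschitz and preserve norms, so the forward pass is accurate to $O(L\epsilon)$. A sign can be misread only for $s$ in at most $K$ intervals of total length $K\epsilon$. For all other $s$, the backward pass multiplies by the correct orthogonal matrices up to $O(\epsilon)$ each. Including the summation, the computed gradient is accurate to $K(M^{-1}+M\epsilon)$. Rounding the noise and the new angles, taken modulo $2\pi$, adds at most $K\epsilon$ to $e_n$.
\end{remark}

\section{The number of affine pieces generated by noisy gradient descent}

In this section, we describe the critical points, quantify how their levels are left, and then treat the full iteration. The proofs are given in the appendix.

\subsection{Critical points of the risk}

The first lemma says that the gradient controls the differences between the losses at the tips.

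\begin{lemma}[Equioscillation]\label{lem:equi}
\begin{enumerate}
\item[(a)] For any two tips $s,s'$ of $u_L$, we have $|\ell(u_L(s))-\ell(u_L(s'))|\le K|\nabla\cR(\theta)|$.
\item[(b)] If $\cR_p(\theta)<1$, then $\max_s\ell(u_L(s))\le C_p\cR_p(\theta)+K|\nabla\cR_p(\theta)|$, where $C_p$ depends only on $p$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:crit}
A parameter $\theta$ is a critical point of $\cR$ if and only if $u_L$ is a sawtooth whose range has its midpoint in $\pi\Z$. Every $\theta\in\T^L$ lies within distance $K|\nabla\cR(\theta)|$ of a critical point.
\end{theorem}

Suppose the sawtooth has $N$ laps. If its midpoint lies in $2\pi\Z$, then
\[
\Phi_\theta(x)=\max_{1\le k\le N}x\cdot x((2k-1)h_N)\qquad\text{and}\qquad\cR(\theta)=r_N .
\]
Otherwise $\Phi_\theta$ is the negative of this function and $\cR(\theta)>2$.

\begin{remark}
There are non-global local minima. For $L\ge2$ and $\theta=(-\pi/4,0,\dots,0,\pi/2)$ we have $\cR(\theta)=r_1$, and all nearby networks are linear on $\Omega$. By Lemma~\ref{lem:basic}(b), this is a local minimum. Exact gradient descent started there keeps a single affine piece forever.
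\end{remark}

\subsection{Leaving a critical level}

The next result shows that no such point traps the noisy dynamics for long.

\begin{proposition}\label{prop:poincare}
There is an absolute constant $C$ with the following property. Let $L\ge2$, $\beta\ge2^{CL}$ and $d\mu=e^{-\beta\cR}d\theta$. Every smooth $f\colon\T^L\to\R$ that vanishes on $\{\cR\le r_*+\beta^{-1/2}\}$ satisfies
\[
\int f^2\,d\mu\le\beta^{28}\int|\nabla f|^2\,d\mu .
\]
\end{proposition}

It is essential that the exponent does not depend on $L$. Even in the absence of barriers, general path arguments lose a power of $\beta$ per dimension. This would give $2^{O(L^2)}$ steps, which is no better than blind search (Remark~\ref{rem:search}).

\subsection{The full iteration}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $L\ge2$, and consider a training sequence with an arbitrary initialisation and with
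\[
\beta\ge2^{CL},\qquad\lambda\le\beta^{-36},\qquad|e_n|\le\lambda\beta^{-18}\quad\text{for all }n .
\]
For every $n\ge\beta^{31}/\lambda$, the following hold with probability at least $1-1/\beta$:
\begin{gather*}
\cR(\theta^{(n)})\le\min\cR+3\beta^{-1/2},\qquad\pieces(\Phi_{\theta^{(n)}})=2^{L-1},\\
0\le|x|-\Phi_{\theta^{(n)}}(x)\le5\cdot4^{-L}|x|\quad\text{for all }x\in\Omega .
\end{gather*}
\end{theorem}

Take $\beta=2^{CL}$ and $\lambda=\beta^{-36}$. By Remark~\ref{rem:float}, the condition on $e_n$ is met with $M=\lceil\beta^{19}\rceil$ data points and $\epsilon\le\lambda\beta^{-19}$. Hence an error $\delta$ is reached with $O(\log(1/\delta))$ parameters of $O(\log(1/\delta))$ bits each, and with $\delta^{-O(1)}$ data points and steps.

\begin{remark}\label{rem:search}
The parameters with the last two properties in Theorem~\ref{thm:main} make up a fraction of at most $2^{-L^2/2+O(L)}$ of $\T^L$. Indeed, a layer at most halves the length of the range, so the range of $u_j$ must have length $O(2^{-j})$. This length does not depend on $\theta_j,\dots,\theta_L$. For $j<L$ the range must also meet $\pi\Z$, which has conditional probability $O(2^{-j})$.
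\end{remark}

\begin{remark}\label{rem:square}
The trained network provides the squaring block of \cite{Yar}. From $0\le1+z/2-\sqrt{1+z}\le z^2/8$ we get
\[
\big|2^{L+1}\big(\Phi_{\theta^{(n)}}(1,2^{-L/2}t)-1\big)-t^2\big|\le15\cdot2^{-L}\qquad\text{for }t\in[0,1].
\]
\end{remark}

\section{Non-uniform data and relative perturbations}

In this section, we drop both the uniformity of the data and the Gaussian noise. In return, we let the depth grow during training. Following the error model of \cite{KKP}, a \emph{perturbed step} is a gradient step in which each component of the update is multiplied by a factor close to one. We allow arbitrary factors in $[1/2,3/2]$.

Start from depth one and $\theta_1=0$. For $k=1,\dots,L$, \emph{stage $k$} uses the step size $2^{-Ck}$ and has two phases.
\begin{enumerate}
\item If $k>1$, append the identity layer $\theta_k=0$. Make perturbed steps in $\theta_k$ until $|\partial_k\cR_p|\le2^{-Ck}$.
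\item Make perturbed steps in all $k$ angles until $|\nabla\cR_p|\le2^{-Ck}$.
\end{enumerate}

\begin{theorem}\label{thm:growth}
For every positive Lipschitz density $p$ there are $C>0$ and $q\in(0,1)$ such that, for every $L$, the procedure ends after $2^{O(L)}$ steps at a network with
\[
0\le|x|-\Phi_\theta(x)\le Cq^{2L}|x|\quad\text{on }\Omega,\qquad\pieces(\Phi_\theta)\ge q^{-L}/C .
\]
\end{theorem}

We do not know whether, for non-uniform $p$, training at fixed depth attains an exponential rate from every initialisation.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The range of $u_j$ has length at most $\omega<\pi$, so it contains at most one point of $\pi\Z$. Each lap is therefore cut at most once by the next activation, and $u_j$ has at most $2^{j-1}$ laps.

(a) For all but finitely many $s$, the gradient $\nabla_\theta u_L(s)$ exists and has entries $\pm1$. By dominated convergence, $\nabla\cR_p=\int\ell'(u_L)\nabla_\theta u_L\,p\,ds$, and $|\ell'|\le3$. If $|\theta-\theta'|_1=d$, each $u_j$ changes by at most $d$. Moreover, $\nabla_\theta u_L(s)$ does not change unless some $u_j(s)$ with $j<L$ is within $d$ of $\pi\Z$. Such $s$ form a set of measure at most $Kd$.

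(b) Every affine piece has the form $x\mapsto x\cdot d$ with $|d|=1$, and on it $\langle u_L(s)\rangle$ is the angle between $x(s)$ and $d$. With $h=h_N$, it follows that
\[
\int_0^\omega(\ell(h)-\ell(u_L))_+\,ds\le N\int_{-h}^h(\ell(h)-\ell(v))\,dv=\omega(\ell(h)-r_N).
\]
This is equivalent to the claimed inequality. The value $r_*$ is attained at $\theta_j=\omega2^{-j}$.

(c) Given $\theta_1,\dots,\theta_{j-1}$, a lap of length $l$ contains a solution of $u_j\in\pi\Z$ with probability $l/\pi$. Each of the $L-1$ activations thus adds on average at most $\omega/\pi=1/2$ laps. \qed

\subsection{Auxiliary results on chains}

For $j<L$, the substitution $(\theta_j,\theta_{j+1})\mapsto(\theta_j+\pi,\pi-\theta_{j+1})$ replaces $u_j$ by $u_j-\pi$ and $u_{j+1}$ by $-u_{j+1}$. It is an isometry of $\T^L$ that preserves $\Phi_\theta$ and the tips of $u_L$.

Call $\theta\in\R^L$ \emph{reduced} if the midpoint of the range of $u_j$ lies in $[-\pi/2,\pi/2]$ for $j<L$, and in $[-\pi,\pi]$ for $j=L$. Apply the substitutions, where needed, in the order $j=1,\dots,L-1$. This shows that one of $2^{L-1}$ fixed isometries takes any given parameter to one with a reduced representative. For reduced $\theta$ we have $|\theta|_\infty\le2\pi$, and $\langle u_j\rangle=|u_j|\le3\pi/4$ for $j<L$.

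It is convenient to let the length of the input interval vary. A \emph{chain} is a vector $c=(\alpha_-,\alpha_+,\theta_2,\dots,\theta_L)\in\R^{L+1}$ with $\alpha_-<\alpha_+$. It has the interval $I=[\alpha_-,\alpha_+]$, the length $\cL(c)=\alpha_+-\alpha_-$, and the functions
\[
y_1(s)=s,\qquad y_{j+1}=|y_j|-\theta_{j+1}\qquad\text{on }I .
\]
Define $F_j\colon\R\to\R$ by $F_L(y)=y$ and $F_j(y)=F_{j+1}(|y|-\theta_{j+1})$. Then $y_L=F_j\circ y_j$, and $F_j$ has at most $2^{L-j}$ laps. We pass between parameters and chains by
\[
c(\theta)=(-\theta_1,\omega-\theta_1,\theta_2,\dots,\theta_L),\qquad[c]=\kappa_c\,(-\alpha_-,\theta_2,\dots,\theta_L),\qquad\kappa_c=\omega/\cL(c).
\]
If $\kappa_c|y_j|\le\pi$ for all $j<L$, which holds for every chain used below, then
\begin{equation}\label{eq:riskchain}
\cR_p([c])=\int_I\ell(\kappa_cy_L(s))\,p(\kappa_c(s-\alpha_-))\,\kappa_c\,ds .
\end{equation}

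Near an interior zero of $y_i$, $i<L$, all later functions are symmetric about that zero, so it is a tip of $y_L$. The tips of $y_L$ thus form at most $L+1$ \emph{families}: the left endpoint, the right endpoint, and the nonempty zero sets of $y_1,\dots,y_{L-1}$. To each family we assign a weight $w$ and a \emph{continuation} $e(z)$, $z\ge0$:
\[
\begin{array}{lll}
\text{endpoint }\alpha_\pm: & w=1, & e(z)=F_1(\alpha_\pm\pm z),\\[2pt]
\text{zeros of }y_i: & w=2\,\#\{s\in I:y_i(s)=0\},\quad & e(z)=F_{i+1}(-\theta_{i+1}-z).
\end{array}
\]
The value of $y_L$ on the family is $e(0)$.

Call $c$ \emph{generic} if no nontrivial combination with coefficients in $\{0,\pm1\}$ of $\alpha_-,\theta_2,\dots,\theta_L$, or of $\alpha_+,\theta_2,\dots,\theta_L$, vanishes. Almost every chain is generic, and so is $c(\theta)$ for almost every $\theta$.

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(a)] \emph{Compression.} Let $W$ be a finite union of intervals with $2^L|W|<\cL(c)$. For $\tau\in[0,1]$ put $\rho=1-\tau1_W$ and $\psi(v)=\int_0^v\rho$. There is a chain $\tilde c$, affine in $\tau$, with $|\tilde c-c|\le K\tau|W|$, such that $\tilde y_L\circ\psi_1=\psi\circ y_L$. Here $\psi_1\colon I\to\tilde I$ is a Lipschitz surjection with derivative $\rho\circ y_L$.
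\item[(b)] \emph{Extension.} Let $c$ be generic, fix a family of tips, and let $t\ge0$. There is a chain $\tilde c$, affine in $t$, with $|\tilde c-c|\le Kt$, whose function $\tilde y_L$ arises from $y_L$ by inserting intervals of total length $wt$ at these tips. For every continuous $\varphi$,
\begin{equation}\label{eq:ext}
\int_{\tilde I}\varphi(\tilde y_L)=\int_I\varphi(y_L)+w\int_0^t\varphi(e(z))\,dz .
\end{equation}
\item[(c)] Fix $W$ and $\tau\le1/2$ in (a), or the type of family and $t$ in (b). Then $c\mapsto\tilde c$ is the restriction of a Borel map $T$ on $\R^{L+1}$ with $\vol(T^{-1}B)\le2^{L+1}\vol(B)$ for all Borel sets $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $i\le L$ and a non-decreasing $\psi_i\colon\R\to\R$, define for $j=i-1,\dots,1$
\[
\tilde\theta_{j+1}=-\psi_{j+1}(-\theta_{j+1}),\qquad\psi_j(y)=\sgn(y)\big(\psi_{j+1}(|y|-\theta_{j+1})+\tilde\theta_{j+1}\big),
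\]
and put $\tilde\alpha_\pm=\psi_1(\alpha_\pm)$. Each $\psi_j$ is non-decreasing, and $|\psi_j(y)|-\tilde\theta_{j+1}=\psi_{j+1}(|y|-\theta_{j+1})$. Therefore
\begin{equation}\label{eq:conj}
\tilde y_j\circ\psi_1=\psi_j\circ y_j\qquad\text{for }j\le i .
\end{equation}

(a) Take $i=L$ and $\psi_L=\psi$. By induction, $\psi_j(y)=\int_0^y\rho\circ F_j$. This is affine in $\tau$ and differs from $y$ by at most $\tau2^{L-j}|W|$.

(b) For an endpoint, move $\alpha_\pm$ outwards by $t$. For the zeros of $y_i$, take $\psi_i(y)=y+t\sgn y$ and $\tilde\theta_{i+1}=\theta_{i+1}+t$, and keep the later angles. For $j<i$, the map $\psi_j$ has slope one and jumps by $2t$ at each of the at most $2^{i-j}$ points that are sent to $0$ in layer $i$. By genericity, $0$ is not such a point. This gives the affine dependence on $t$ and the bound on $|\tilde c-c|$.

By \eqref{eq:conj}, we have $\tilde y_{i+1}\circ\psi_1=y_{i+1}$ away from the zeros of $y_i$. By genericity these zeros are interior, and $y_i$ changes sign at them. At each zero, $\psi_1$ opens a gap of length $2t$, at whose ends $\tilde y_i$ takes the values $-t$ and $t$. As $\tilde y_i$ is $1$-Lipschitz, it is affine on the gap. So on the gap $\tilde y_{i+1}$ runs from $-\theta_{i+1}$ to $-\theta_{i+1}-t$ and back. This proves \eqref{eq:ext}.

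(c) The map $\psi_j$ depends only on $\theta_{j+1},\dots,\theta_L$ and has difference quotients at least $1/2$. Change the coordinates one at a time, in the order $\alpha_-,\alpha_+,\theta_2,\dots,\theta_L$. By Fubini's theorem, each change costs a factor of at most $2$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:equi} and Theorem~\ref{thm:crit}}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Interior tips are strict local extrema, so they persist under small perturbations. By continuity and symmetry, we may assume that $\theta$ is reduced and $c(\theta)$ is generic. Extend $c(\theta)$ by $t$ at a family of tips on which $u_L=v$. The curve $t\mapsto[\tilde c]$ leaves $\theta$ with speed at most $K$, and $\kappa_{\tilde c}=\omega/(\omega+wt)$.

(a) By \eqref{eq:riskchain} and \eqref{eq:ext},
\[
\frac{d}{dt}\Big|_{t=0+}\cR([\tilde c])=\frac w\omega\big(\ell(v)-\Lambda\big),\qquad\Lambda=\frac1\omega\int_0^\omega\big(\ell(u_L)+u_L\ell'(u_L)\big)\,ds .
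\]
Since $w\ge1$, we get $|\ell(v)-\Lambda|\le K|\nabla\cR(\theta)|$. The number $\Lambda$ does not depend on the family.

(b) As $\cR_p<1$, the range of $u_L$ meets $(-\pi/2,\pi/2)$. Hence $|u_L|<\pi$, and $\ell(u_L)$ is maximal at a tip. The extension moves the argument of $p$ at each old point by at most $wt$. Using $0\le u\ell'(u)\le4\ell(u)$ on $[-\pi,\pi]$, we obtain
\[
\frac{d}{dt}\Big|_{t=0+}\cR_p([\tilde c])\ge w\Big(\ell(v)\min p-\Big(\frac5\omega+\frac{\operatorname{Lip}p}{\min p}\Big)\cR_p(\theta)\Big).
\]
The left-hand side is at most $K|\nabla\cR_p(\theta)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
The vector $\nabla_\theta u_L$ is constant inside each lap of $u_L$, and $\ell'$ is odd about every point of $\pi\Z$. Sawtooth functions centred in $\pi\Z$ thus give critical points. It remains to find such a parameter within distance $Kg$ of a given reduced $\theta$, where $g=|\nabla\cR(\theta)|$. We may assume $g\le1/K$ for a suitable $K$, since otherwise the claim is trivial.

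Write the range of $u_L$ as $[m-H,m+H]$. Then $\omega2^{-L}\le H\le\omega/2$, and both ends are values at tips. One of them has distance at least $H$ from $2\pi\Z$. By Lemma~\ref{lem:equi}(a), all tip values $v$ satisfy $\ell(v)\ge1/K$, and the numbers $\sqrt{\ell(v)}=1-\cos v$ differ by at most $Kg$.

From $\cos(m-H)-\cos(m+H)=2\sin m\sin H$ we get $|m-m_0|\le Kg$ for some $m_0\in\pi\Z$. It follows that $|\cos(v-m)-\cos H|\le Kg$ for every tip value. Hence $H-\eta\le|v-m|\le H$ with some $\eta\le Kg$, and we may assume $\eta<H/2$.

Add $m$ to $\theta_L$, and compress with $\tau=1$ and $W=\{H-\eta\le|v|\le H\}$. Every lap either takes all its values in $W$ and collapses to a point, or becomes a full passage between $-(H-\eta)$ and $H-\eta$. So $\tilde y_L$ is a sawtooth centred at $0$. Subtracting $m_0$ from the last angle of $[\tilde c]$ gives the required parameter.
\end{proof}

\subsection{Chains close to a sawtooth}

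Let $c^*$ be a chain of length $\omega$ such that $y_L^*$ is a sawtooth with $N$ laps and range $[-h,h]$, where $h=h_N$. Stars refer to $c^*$, and $J_j$ denotes the range of $y_j^*$. All zeros of $y_1^*,\dots,y_{L-1}^*$ are tips of $y^*_L$, so every $y_j^*$ is affine on each lap of $y_L^*$. This gives the following property.

\begin{itemize}
\item[(S)] $J_j$ is divided into intervals of length $2h$, each of which $F_j^*$ maps isometrically onto $[-h,h]$. If $j<L$ and $0\in J_j$, then $0$ is an endpoint of one of them.
\end{itemize}

Let $|c-c^*|\le\delta$. Then $|F_j-F_j^*|\le L\delta$, and the ends of $y_j(I)$ are within $L\delta$ of those of $J_j$. Moreover, \emph{all tip values of $y_L$ are within $2L\delta$ of $\pm h$}. This is clear for the endpoints. If $y_j$ has a zero, then the point of $J_j$ nearest to $0$ has modulus at most $L\delta$, and $F_j^*$ sends it to $\pm h$ by (S).

Put
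\[
\varphi=\ell-\ell(h),\qquad E(c)=\int_I\varphi(y_L).
\]
By \eqref{eq:riskchain}, $\omega(\cR([c])-\ell(h))=E(\kappa_cc)$. The next lemma shows that normalising the length costs nothing to second order.

\begin{lemma}\label{lem:rescale}
If $|c-c^*|\le\delta\le1/K$, then $E(\kappa_cc)\le E(c)+K\delta^3$.
\end{lemma}

\begin{proof}
Let $\chi(v)=v\varphi(v)$, and let $\kappa$ lie between $1$ and $\kappa_c$, so that $|\kappa-1|\le K\delta$. Since $E(\kappa c)=\kappa\int_I\varphi(\kappa y_L)$,
\[
\kappa\frac d{d\kappa}E(\kappa c)=\sum_{\text{laps}}\big(\chi(\kappa v^+)-\chi(\kappa v^-)\big),
\]
where $v^-<v^+$ are the values of $y_L$ at the ends of a lap. All $\kappa v^\pm$ are within $K\delta$ of $\{-h,h\}$. Near $\pm h$ we have $\chi(v)=h\ell'(h)(v\mp h)+O(|v\mp h|^2)$.

Let $N'$ be the number of laps that pass from one of these two neighbourhoods to the other. Comparing lengths gives $2hN'=\omega+O(K\delta)$, hence $N'=N$. The sum therefore equals
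\[
h\ell'(h)\big(\kappa\cL(c)-\omega\big)+O(K\delta^2).
\]
The main term has the sign of $\kappa-\kappa_c$, so its contribution to the integral from $1$ to $\kappa_c$ is not positive.
\end{proof}

\subsection{Paths that leave a critical level}

From now on $\beta\ge2^{CL}$. We take $C$ so large that each of the finitely many constants $K$ below is at most $\beta^{1/200}$. Set
\[
g=\beta^{-2/5},\qquad t_0=\beta^{-3/8},\qquad\gamma=\beta^{-1/2},\qquad b=\beta^{-1}\ln\beta .
\]
These choices ensure that $Kg\ll t_0/K$, $Kt_0^3\ll\beta^{-1}$, $b\ll t_0^2/K$ and $Kg^2\ll\gamma\ll1/K$.

A \emph{move} is a jointly Borel family $(T_\tau)_{\tau\in[0,1]}$ of maps on $\R^{L+1}$ with $T_0=\mathrm{id}$ and $\vol(T_\tau^{-1}B)\le2^{L+1}\vol(B)$. Let
\[
\mathcal C=\big\{\kappa c(\theta):\ \theta\text{ reduced},\ |\nabla\cR(\theta)|\le g,\ \cR(\theta)\ge r_*+\gamma,\ 1\le\kappa\le1+\beta^{-2}\big\}.
\]

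\begin{lemma}\label{lem:escape}
There is a list of at most $K$ moves such that, for almost every $c\in\mathcal C$, one of them has the following properties. The path $\theta(\tau)=[T_\tau c]$ is $K$-Lipschitz and stays in $[-4\pi,4\pi]^L$. The length of $T_\tau c$ stays in $[\omega/2,2\omega]$. Finally,
\begin{equation}\label{eq:escape}
\max_\tau\cR(\theta(\tau))\le\cR([c])+25b,\qquad\cR(\theta(1))\le\cR([c])-4b .
\end{equation}
\end{lemma}

\begin{proof}
Each move will be a translation, a compression, or a translation followed by an extension. Translations change each coordinate by at most $\pi$, and the other operations by at most $Kt_0$. In view of Lemma~\ref{lem:ops}, only \eqref{eq:escape} and the number of moves need to be checked.

Let $\theta=[c]$. By Theorem~\ref{thm:crit} there is a critical point $\theta^*$ such that $c^*=c(\theta^*)$ is within $Kg$ of $c$. The sawtooth $y_L^*$ is centred at $0$ or at $\pm\pi$.

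Suppose first that it is centred at $\pm\pi$. We have $\ell''(\pi+v)=-2\cos v-2\cos2v\le-\sqrt2$ for $|v|\le\pi/4$. So $\partial_L^2\cR\le-1$ as long as $\theta_L$ changes by at most $t_0$. In one of the two directions, translating the last coordinate of $c$ by $t_0$ decreases the risk monotonically, in total by at least $t_0^2/4$.

Now suppose that it is centred at $0$, and use the notation of the previous subsection. Since $\cR(\theta)\le r_N+Kg^2$, we have $N<N_*$. We also have $|E(\kappa_cc)-E(c)|\le K\beta^{-2}$. With Lemma~\ref{lem:rescale}, this yields
\begin{equation}\label{eq:energy}
\omega\big(\cR([\tilde c])-\cR([c])\big)\le E(\tilde c)-E(c)+b
\end{equation}
whenever $|\tilde c-c^*|\le Kt_0$. The same inequality holds for the translations below, which preserve the length.

Define the \emph{excess} $X=\int_I\varphi(y_L)_+$. For $j<L$, call fold $j$ \emph{active} if $y_j$ takes both signs on $I$, and \emph{central} if $J_j$ is symmetric about $0$. By (S), if $0$ is interior to $J_j$, then it has distance at least $2h$ from both ends, and fold $j$ is active.

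Let fold $j$ be inactive, and let $\varsigma$ be the sign of $y_j$. To \emph{slide} it by $t$ means to add $\varsigma t$ to $\theta_j$ and $-t$ to $\theta_{j+1}$. For $j=1$, the first change means subtracting $\varsigma t$ from $\alpha_\pm$. Sliding is a translation, and it replaces $y_{j+1}$ by
\begin{equation}\label{eq:slide}
\max\{|y_j|,\,2t-|y_j|\}-\theta_{j+1}.
\end{equation}
For $t\le\min|y_j|$, it changes none of the functions other than $y_j$.

\medskip
\textbf{Case 1: $X\ge16b$.} Compress with $W=\{h<|v|<h+t_0\}$, letting the parameter $\tau$ of Lemma~\ref{lem:ops}(a) run from $0$ to $1/2$. We have $|y_L|<h+t_0$ and $E(\tilde c)=\int_I\varphi(\psi(y_L))\rho(y_L)$. The integrand is unchanged where $|y_L|\le h$. Elsewhere it is at most $(1-\tau)\varphi(y_L)$. Hence $E(\tilde c)\le E(c)-\tau X$, and \eqref{eq:energy} gives \eqref{eq:escape}.

\medskip
\textbf{Case 2: every active fold is central.} As $N<N_*$, some fold $j$ is not central, and so it is inactive. Let $d=\min|y_j|$. The interval $[d,d+h/2]$ lies in the range of $|y_j|$.

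Follow this interval through the later layers. In layer $j+1$, the image of $d$ is within $Kg$ of an end of $J_{j+1}$. An inactive fold acts isometrically on the whole range. An active fold $k$ is central, so $0$ has distance at least $2h$ from the ends of $J_k$, and the fold misses our interval. Both kinds of fold map ends of $J_k$ to ends of $J_{k+1}$.

It follows that $F_j$ is an isometry on $[d,d+h/2]$. It starts within $Kg$ of $\pm h$ and stays in the range of $y_L$, so it moves towards $0$. Thus $\ell\circ F_j$ has slope at most $-1/K$ on $[d,d+h/2]$.

Slide fold $j$ up to a value $t\in[d+h/8,d+h/4]$ that is a multiple of $h/8$. By \eqref{eq:slide}, $\ell(y_L)$ does not increase at any point during the slide. At the end, it has dropped by at least $1/K$ on the set $\{|y_j|\le d+h/16\}$, which has measure at least $h/16$. Now \eqref{eq:energy} gives \eqref{eq:escape}.

\medskip
\textbf{Case 3: $X<16b$, and some active fold is not central.} Let $j$ be the first such fold. Slide all inactive folds $k<j$ by $-\pi/8$, that is, away from the data. Apply the same translation to $c^*$, and keep the notation. This does not change $y_j,\dots,y_L$ or their starred versions, so $E$, $X$ and \eqref{eq:energy} are unaffected. Almost every resulting chain is generic.

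Each fold $k<j$ is now either central or has $\operatorname{dist}(0,J_k)\ge\pi/8$. Let $n_k$ be the number of central folds before $k$. By induction on $k\le j$, the function $y_k$ has exactly $2^{n_k}$ laps, and each joins the two ends of $J_k$ up to an error $Kg$.

Let $a$ be the modulus of the end of $J_j$ nearer to $0$, which we call the \emph{short end}. Since fold $j$ is active, either $0$ is interior to $J_j$ or $a\le Kg$. Since it is not central, (S) shows that the other end has modulus at least $a+2h$. As $F_j^*$ is even, (S) also shows that
\begin{equation}\label{eq:beyond}
|F_j^*(a+z)|=h-z\qquad\text{for }0\le z\le h .
\end{equation}

The short end is the image either of an endpoint of $I^*$, or of the zeros of $y_i^*$, where $i<j$ is the last central fold. Extend $c$ at the corresponding family, with $t$ running from $0$ to $t_0$. The weight is $w=1$ in the first situation and $w=2\cdot2^{n_i}=2^{n_j}$ in the second.

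Write the continuation as $e(z)=F_j(q(z))$, where $q(z)$ is its position in layer $j$. In the layers $k<j$ through which it passes, it stays within $t_0+Kg$ of an end of $J_k$, so it is not folded. Thus $q(z)$ starts within $Kg$ of the short end and moves outwards at unit speed. In particular, $|q(z)|=a+z+O(Kg)$. By \eqref{eq:beyond}, $|e(z)|=h-z+O(Kg)$. At $t=t_0$, equation \eqref{eq:ext} therefore gives
\begin{equation}\label{eq:gain}
E(\tilde c)-E(c)=w\int_0^{t_0}\varphi(e(z))\,dz\le-t_0^2/K .
\end{equation}

To bound the increase on the way, we claim that $|y_j|$ takes each value in $(0,a+h)$ at least $w$ times. For $w=1$, this holds because $y_j$ has a zero and $\max|y_j|\ge a+2h-Kg$. In the second situation, $q(0)$ is an end of $y_j(I)$, and each of the $w$ laps of $y_j$ ends at exactly this value. As fold $j$ is active, each lap passes through $0$, and it continues to modulus at least $a+2h-Kg$. This proves the claim.

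On the other hand, $|q(z)|$ stays in $[0,a+h)$ and takes each value at most twice. Since $F_j$ is even, we obtain for all $t\le t_0$ that
\[
E(\tilde c)-E(c)\le2w\int_0^{a+h}\varphi(F_j(z))_+\,dz\le2X<32b .
\]
Together with \eqref{eq:gain} and \eqref{eq:energy}, this gives \eqref{eq:escape}.

\medskip
Finally, we count the moves. There are two for centre $\pm\pi$ and at most $N_*$ in Case 1. In Case 2 a move is determined by $j$, $\varsigma$, $N$ and one of $O(1/h)$ values of $t$. In Case 3 there are at most $3^L(L+1)$ moves. The total is at most $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poincare}}

\textbf{Part 1: Large gradients.} The vector field $f^2e^{-\beta\cR}\nabla\cR$ is Lipschitz, so its divergence integrates to zero. Hence
\[
\int f^2\big(\beta|\nabla\cR|^2-\Delta\cR\big)\,d\mu=2\int f\,\nabla f\cdot\nabla\cR\,d\mu\le\frac\beta2\int f^2|\nabla\cR|^2d\mu+\frac2\beta\int|\nabla f|^2d\mu .
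\]
Since $|\Delta\cR|\le K$ almost everywhere and $\beta g^2=\beta^{1/5}$,
\begin{equation}\label{eq:far}
\int_{\{|\nabla\cR|>g\}}f^2d\mu\le K\beta^{-1/5}\int f^2d\mu+\int|\nabla f|^2d\mu .
\end{equation}

\textbf{Part 2: Small gradients.} Let $S=\{|\nabla\cR|\le g,\ \cR\ge r_*+\gamma\}$. Along a path from Lemma~\ref{lem:escape}, we have $f([c])^2\le2f(\theta(1))^2+K\int_0^1|\nabla f(\theta(\tau))|^2d\tau$. By \eqref{eq:escape},
\begin{equation}\label{eq:path}
(f^2e^{-\beta\cR})([c])\le2\beta^{-4}(f^2e^{-\beta\cR})([T_1c])+K\beta^{25}\int_0^1(|\nabla f|^2e^{-\beta\cR})([T_\tau c])\,d\tau .
\end{equation}

For a move $T$, let $\mathcal C_T$ be the set of $c\in\mathcal C$ for which it has the properties in Lemma~\ref{lem:escape}. The map $(\theta,\kappa)\mapsto\kappa c(\theta)$ has Jacobian $\omega\kappa^L$. In these coordinates, $T_\tau\mathcal C_T$ lies in $[-4\pi,4\pi]^L\times[1/2,2]$. So every Borel function $\phi\ge0$ on $\T^L$ satisfies
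\[
\int_{\mathcal C_T}\phi([T_\tau c])\,dc\le K\int_{\T^L}\phi\,d\theta .
\]

Integrate \eqref{eq:path} over $\mathcal C_T$ and sum over the moves. The left-hand side is then at least $\beta^{-2}$ times the integral of $f^2e^{-\beta\cR}$ over the reduced parameters in $S$. Apply this also to the compositions of $f$ with the inverses of the $2^{L-1}$ reducing isometries, and sum again. We obtain
\begin{equation}\label{eq:near}
\int_Sf^2d\mu\le K\beta^{-2}\int f^2d\mu+K\beta^{27}\int|\nabla f|^2d\mu .
\end{equation}
The function $f$ vanishes outside $S\cup\{|\nabla\cR|>g\}$. Adding \eqref{eq:far} and \eqref{eq:near} and absorbing the terms with $\int f^2d\mu$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Consider the diffusion $dZ_t=-\nabla\cR(Z_t)\,dt+\sqrt{2/\beta}\,dB_t$ on $\T^L$, started at an arbitrary point. Let $G=\{\cR\le r_*+\gamma\}$, and let $\zeta$ be the hitting time of $G$. Put $n_0=\lceil\beta^{31}/\lambda\rceil$ and $T=n_0\lambda$.

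\textbf{Part 1: Reaching $G$.} The semigroup of the diffusion killed on $G$ is self-adjoint on $L^2(G^c,\mu)$, with Dirichlet form $\beta^{-1}\int|\nabla f|^2d\mu$ on $H_0^1(G^c)$; see \cite[Section~4.4]{FOT}. By Proposition~\ref{prop:poincare}, its norm at time $t$ is at most $\exp(-t\beta^{-29})$. Since $0\le\cR\le4$, the function $\phi_t(\theta)=\mathbb P_\theta(\zeta>t)$ satisfies
\[
\|\phi_t\|_{L^2(d\theta)}\le K\exp(2\beta-t\beta^{-29}).
\]
On the time interval $[0,1]$, the Girsanov density of $Z$ with respect to the driftless process has second moment at most $e^{9L\beta/2}$. At time one, the driftless process has a density bounded by $K\beta^{L/2}$. The Markov property and the Cauchy--Schwarz inequality give, for every starting point,
\[
\mathbb P(\zeta>T)\le\mathbb E\,\phi_{T-1}(Z_1)\le\exp\big(K\beta-(T-1)\beta^{-29}\big)\le\beta^{-2}.
\]

\textbf{Part 2: Staying near $G$.} By Theorem~\ref{thm:crit}, a point with $|\nabla\cR|\le g$ has risk within $Kg^2$ of a critical value. Hence $|\nabla\cR|>g$ on the band $\{r_*+\gamma\le\cR\le r_*+2\gamma\}$.

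The generator maps $V=e^{\beta(\cR-r_*-\gamma)/2}$ to $V\,(\Delta\cR/2-\beta|\nabla\cR|^2/4)$. This is nonpositive on the band and at most $K$ on $G$. It\^o's formula applies to $V\in C^{1,1}$ by mollification, because $Z_t$ has a density for $t>0$. Start at time $\zeta$, where $V\le1$, and stop when $\cR=r_*+2\gamma$. It follows that this level is reached within a further time $T$ with probability at most $(1+KT)e^{-\beta\gamma/2}\le\beta^{-2}$. Thus
\[
\mathbb P\big(\cR(Z_T)>r_*+2\gamma\big)\le2\beta^{-2}.
\]

\textbf{Part 3: Discretisation.} The initialisation is arbitrary, so by conditioning on the first $n-n_0$ steps we may assume $n=n_0$. Realise $\sqrt\lambda\,\xi_k$ as the increments of $B$. Put $e_{-1}=0$, $Y_0=\theta^{(0)}$, and
\[
dY_t=v_t\,dt+\sqrt{2/\beta}\,dB_t,\qquad v_t=-\nabla\cR(\theta^{(k)})+e_{k-1}/\lambda\quad\text{for }t\in[k\lambda,(k+1)\lambda).
\]
The drift is bounded and non-anticipating, and $Y_{k\lambda}=\theta^{(k)}-e_{k-1}$. By Lemma~\ref{lem:basic}(a), $\mathbb E|v_t+\nabla\cR(Y_t)|^2\le K(\lambda+\beta^{-36})$. Girsanov's theorem bounds the relative entropy of the law of $Y_T$ with respect to that of $Z_T$ by
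\[
\frac\beta4\int_0^T\mathbb E|v_t+\nabla\cR(Y_t)|^2\,dt\le K\beta^{-4}.
\]
By Pinsker's inequality, the two laws differ by at most $K\beta^{-2}$ in total variation. Since $|\theta^{(n)}-Y_T|\le\lambda$, we have $\cR(\theta^{(n)})\le r_*+3\gamma$ with probability at least $1-1/\beta$.

\textbf{Part 4: Pieces and uniform error.} On this event $\cR(\theta^{(n)})<r_{N_*-1}$, so Lemma~\ref{lem:basic}(b) forces exactly $N_*$ pieces. With $h=h_{N_*}$, the same lemma gives $\int(\ell(u_L)-\ell(h))_+\le3\omega\gamma$.

If $\langle u_L\rangle>2h$ at some point, then $\langle u_L\rangle\ge3h/2$ on an interval of length $h/2$. The integral would then be at least $1/K$, a contradiction. Hence $0\le1-\cos u_L\le2h^2=\frac{\pi^2}2\,4^{-L}\le5\cdot4^{-L}$. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}

Implied constants, and the constants $K$, depend on $p$ but not on $C$. In stage $k$, $K$ refers to depth $k$. Choose $C$ large.

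By Lemma~\ref{lem:basic}(a), a perturbed step of size $\lambda=2^{-Ck}$ lowers the risk by at least $\lambda/4$ times the squared norm of the gradient in the trained angles. So stage $k$ ends after $2^{O(k)}$ steps. The risk never exceeds its initial value $\int_0^\omega\ell(s)p(s)\,ds<1$. As ranges have length at most $\pi/2$, it follows that always $\max\langle u_k\rangle\le\pi-c_0$ for some $c_0>0$ depending only on $p$.

Consider the end of stage $k$, and put $H=\max\langle u_k\rangle$. Lemma~\ref{lem:basic}(b) gives $\cR_p\ge1/K$. By the stopping rule and Lemma~\ref{lem:equi}(b),
\begin{equation}\label{eq:comparable}
\cR_p\le\ell(H)\le(C_p+1)\,\cR_p .
\end{equation}
In particular $\cR_p\asymp H^4$ and $H\ge1/K$.

As a function of the appended angle $t$, the risk is $r(t)=\int\ell(\langle u_k\rangle-t)\,p\,ds$, with $r(0)=\cR_p$. We have $\ell'(v)\gtrsim\ell(v)/v$ on $(0,\pi-c_0]$, so $-r'(0)\gtrsim\cR_p/H\asymp H^3$. For $|t|\le H$, we also have $|r'(t)|\lesssim H^3$ and $|r''(t)|\lesssim H^2$. Hence $-r'\asymp H^3$ on $[0,c_1H]$ for some $c_1>0$ depending only on $p$.

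For large $C$, the first phase of stage $k+1$ cannot stop in this interval, and its steps there are positive and shorter than $c_1H/2$. So some iterate lies in $[c_1H/2,c_1H]$. There the risk is at most $q^4r(0)$, where $q\in(0,1)$ depends only on $p$. Later steps do not increase it.

After stage $L$, we therefore have $\cR_p\le q^{4(L-1)}$. By \eqref{eq:comparable}, the relative error is at most $\sqrt{\ell(H)}\lesssim q^{2L}$. If the network has $N$ pieces, then $N^{-4}\lesssim\cR\lesssim\cR_p$ by Lemma~\ref{lem:basic}(b). Thus $N\gtrsim q^{-L}$. \qed

\end{document}
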